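\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the minimax embedding probability and the Tracy-Widom law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketching algorithm sees $k$ linear combinations of the rows of an $n\times d$ matrix $A$, and has to reproduce $A^\T A$ to within a factor $1\pm\epsilon$ in every direction. The success probability of the Gaussian sketch is known to have a Tracy-Widom approximation. We find the largest success probability that any algorithm can guarantee for all $A$, in the limit where $d\to\infty$, $d/k$ stays in a compact subset of $(0,1)$, and $n/d^2\to\infty$. Adaptive sketching and arbitrary post-processing are allowed. The optimal probability rises from zero to one as $\epsilon$ crosses a window of width $d^{-2/3}$. Inside the window it is asymptotic to an optimised product of two Tracy-Widom distribution functions, with centre and scales given by an explicit differential equation. The optimum is attained by reweighting the rows of the triangular factor of a Gaussian sketch. For fixed accuracy and confidence, and $n\gg d^2$, this determines the smallest possible sketch size up to $o(d^{1/3})$.
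\end{abstract}

\section{Introduction}

Sketching replaces a tall $n\times d$ dataset $A$ by $SA$, where $S$ is a random $k\times n$ matrix and $k\ll n$. Most guarantees for sketched computations rest on a single event: the Gram matrix recovered from the sketch agrees with $A^\T A$ up to a factor $1\pm\epsilon$ in every direction (Woodruff, 2014). The probability of this event is called the embedding probability.

Ahfock, Astle and Richardson (2022) argued that a user needs the value of this probability, rather than a bound with unspecified constants, in order to choose the size and type of a sketch. They approximated it by the Tracy-Widom law for the Gaussian sketch. They also showed that, for fixed $k$ and $d$ and vanishing leverage scores, the Hadamard and Clarkson-Woodruff sketches behave like the Gaussian one. This compares three particular methods. It leaves open how large the embedding probability can be made, and by which method.

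Nelson and Nguyen (2014) determined the necessary size of an oblivious sketch up to a constant factor. Exact optimality results exist for related questions. Skorski (2021) treats the embedding of one vector. Epperly and Webber (2026) find the minimax sketches for the mean squared error of sketch-and-solve regression and of the randomized singular value decomposition. In covariance estimation, James and Stein (1961) showed that a reweighted Cholesky factor is minimax for Stein's loss, and Donoho and Ghorbani (2018) optimised a condition number loss to first order in the spiked model. None of these results concerns optimality on the Tracy-Widom scale, where the embedding probability lies strictly between zero and one.

We solve the problem on that scale. Suppose that $d/k$ stays in a compact subset of $(0,1)$. We construct a reweighted Gaussian sketch whose two extreme distortions have independent Tracy-Widom fluctuations (Theorem~\ref{thm:tw}). Our main result (Theorem~\ref{thm:main}) is that, if also $n\gg d^2$, no algorithm has a worst-case embedding probability exceeding that of this sketch by more than $o(1)$. The centring constant is an ingredient of the result; its substance is the exact limit throughout the critical window. A two-term expansion of the optimal sketch size follows (Corollary~\ref{cor:size}). Theorem~\ref{thm:small} gives finite sample bounds that cover the boundary case $d/k\to1$.

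The proof begins with the classical Hunt-Stein reduction, which leaves $d$ weights to be chosen. The weighted matrix is not Wishart, and its edges must be controlled to precision $o(d^{-2/3})$ against every competing choice of weights. The key step is to split the triangular factor into blocks and condition on the two diagonal blocks. Both edges then become \emph{upper} edges of separable Gaussian models, for which the Tracy-Widom law is known (Ding and Yang, 2022). Two correlation inequalities, pointing in opposite directions, force the edges to be asymptotically independent. Finally, the conditional success probability is log-concave in suitable coordinates, so only weights near the optimum need a detailed analysis.

\section{Sketching}

\subsection{Sketching algorithms}

All matrices are real, and $\preceq$ is the positive semidefinite order. Scalars added to matrices stand for multiples of the identity.

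\begin{definition}\label{def:alg}
A sketching algorithm of size $k$ chooses $s_1,\dots,s_k\in\mathbb R^n$ in turn and is told each $s_j^\T A$. The choices may be random and may depend on earlier answers. The algorithm then returns a symmetric matrix $\widehat\Sigma$, which may be any measurable function of what it has seen. For $0<\epsilon<1$, it succeeds if
\[
(1-\epsilon)A^\T A\preceq\widehat\Sigma\preceq(1+\epsilon)A^\T A .
\]
\end{definition}

A data-oblivious sketch corresponds to non-adaptive choices and $\widehat\Sigma=(SA)^\T SA$. Success then means that $S$ is an $\epsilon$-subspace embedding for $A$.

\subsection{Operating characteristics}

The minimax embedding probability is
\[
\psi^*_{n,k,d}(\epsilon)=\sup_{\text{algorithms}}\ \inf_{\operatorname{rank}A=d}\ \Pr(\text{success}).
\]
Success means that the eigenvalues of $(A^\T A)^{-1}\widehat\Sigma$ lie in a prescribed interval. As the output can be rescaled, only the ratio of the endpoints matters, namely
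\[
\kappa_\epsilon=(1+\epsilon)/(1-\epsilon).
\]
The same quantity governs the least-squares iteration $\beta\leftarrow\beta+\widehat\Sigma^{-1}A^\T(y-A\beta)$. Its iteration matrix has spectral radius at most $\epsilon$ exactly when these eigenvalues lie in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$. Thus $\psi^*_{n,k,d}(\epsilon)$ is also the best probability with which a sketched preconditioner can guarantee the convergence rate $\epsilon$.

\section{Reweighted Gaussian sketch}

\subsection{Exact representations}

Let $S$ have independent $N(0,1/k)$ entries, with $k\ge d\ge2$, and let $\widetilde R$ be the triangular factor in the QR decomposition of $SA$. For a positive diagonal matrix $W$, the \emph{reweighted Gaussian sketch} returns
\[
\widehat\Sigma=\widetilde R^\T W\widetilde R .
\]
This is the form of the James-Stein covariance estimator, although our weights will be different. The choice $W=I$ gives the ordinary Gaussian sketch.

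If $A=UB$ is the QR decomposition of the data, then $\widetilde R=RB$, where $R$ is the triangular factor of $SU$. By Bartlett's decomposition $R$ has independent entries, with
\[
kR_{ii}^2\sim\chi^2_{k-i+1},\qquad R_{ij}\sim N(0,1/k)\quad(i<j).
\]
The eigenvalues of $(A^\T A)^{-1}\widehat\Sigma$ are those of $R^\T WR$, so their law does not depend on $A$. For a positive diagonal matrix $\Gamma$ and $\kappa>1$, put
\[
E_\pm(\Gamma)=\{\pm(\Gamma-RR^\T)\succeq0\},\qquad
\psi(\Gamma,\kappa)=\Pr\{E_+(\Gamma)\cap E_-(\Gamma/\kappa)\}.
\]
The success probability for weights $W$ is $\psi((1+\epsilon)W^{-1},\kappa_\epsilon)$.

Let $\Delta_{n,k,d}$ be the total variation distance between a standard Gaussian $k\times d$ matrix and $\sqrt n$ times a $k\times d$ block of a uniformly random $n\times n$ orthogonal matrix. It tends to zero when $kd/n\to0$ (Jiang and Ma, 2019; Stewart, 2020).

\begin{lemma}\label{lem:reduce}
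For $n\ge k\ge d$, we have $0\le\psi^*_{n,k,d}(\epsilon)-\sup_\Gamma\psi(\Gamma,\kappa_\epsilon)\le\Delta_{n,k,d}$.
\end{lemma}

All proofs are collected in the supplementary material.

Now split the indices after $d_1=\lfloor d/2\rfloor$. Write $\Gamma=\diag(\Gamma_1,\Gamma_2)$ and
\begin{equation}\label{eq:blocks}
R=\begin{pmatrix}R_1&G\\0&R_2\end{pmatrix},\qquad
P=\Gamma_1-R_1R_1^\T,\qquad Q=I-R_2^\T\Gamma_2^{-1}R_2 .
\end{equation}
The lower right block of $\Gamma-RR^\T$ has the same inertia as $Q$, because $R_2$ is square. Its Schur complement is $P-GQ^{-1}G^\T$. Hence, almost surely,
\begin{equation}\label{eq:lmi}
E_\pm(\Gamma)=\left\{\pm\begin{pmatrix}P&G\\G^\T&Q\end{pmatrix}\succeq0\right\}.
\end{equation}
For either sign, this is an upper bound on the size of $G$. Let $\mathcal F$ be generated by $R_1$ and $R_2$, and define
\[
\Pi_+=\Pr\{E_+(\Gamma)\mid\mathcal F\},\quad
\Pi_-=\Pr\{E_-(\Gamma/\kappa)\mid\mathcal F\},\quad
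J(\Gamma)=\Pr\{E_+(\Gamma)\cap E_-(\Gamma/\kappa)\mid\mathcal F\}.
\]

\begin{lemma}\label{lem:corr}
For every $\Gamma$ and $\kappa$:
\begin{enumerate}
\item[(a)] $J(\Gamma)\ge\Pi_+\Pi_-$;
\item[(b)] $\mathbb EJ(\Gamma)\le\mathbb E\Pi_+\,\mathbb E\Pi_-$;
\item[(c)] $J$ is a log-concave function of $(\Gamma_1,\Gamma_2^{-1})$.
\end{enumerate}
\end{lemma}

\subsection{Choice of weights}

Write $\alpha=d/k$. On $0\le s\le\alpha$ consider the system
\begin{equation}\label{eq:ode}
f'=f/u,\qquad g'=-g/v,\qquad h'=2(f-g),
\end{equation}
where $(u,v)$ is the positive solution of
\begin{equation}\label{eq:uv}
uf+vg=h,\qquad v^2g-u^2f=\frac{sh^2}{h+2s(g-f)} .
\end{equation}
The system is integrated backwards from
\begin{equation}\label{eq:terminal}
f(\alpha)=\sqrt{1+\alpha}-\sqrt\alpha,\qquad g(\alpha)=\sqrt{1+\alpha}+\sqrt\alpha,\qquad h(\alpha)=2(1-\alpha)\sqrt\alpha .
\end{equation}
For a function $\phi$ with non-vanishing derivative, let
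\[
(\mathcal T\phi)(s)=\frac{\phi(s)^2}{\phi'(s)}+(1-\alpha)\phi(\alpha)+2\int_s^\alpha\phi(t)\,dt .
\]
Set $\gamma=\mathcal Tf$, $\mu(s)=s/h(s)$ and $N=\int_0^\alpha\gamma\,d\mu$. The centring and scaling constants are
\begin{equation}\label{eq:constants}
\kappa_*(\alpha)=\frac{g(0)}{f(0)},\qquad
\sigma_+^3=\frac1{N^3}\int_0^\alpha uf^3(\mu+u\mu')^2\,d\mu,\qquad
\sigma_-^3=\frac1{N^3}\int_0^\alpha vg^3(\mu-v\mu')^2\,d\mu .
\end{equation}

\begin{lemma}\label{lem:ode}
For each $\alpha\in(0,1)$, the system \eqref{eq:ode}--\eqref{eq:terminal} has a unique positive solution on $[0,\alpha]$, which is smooth in $(s,\alpha)$. It satisfies $\mu'>0$ and $\mathcal Tf=\mathcal Tg>0$. Moreover,
\[
1<\kappa_*(\alpha)<\left(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\right)^2,\qquad
\frac{d}{d\alpha}\log\kappa_*(\alpha)=\frac1{(1-\alpha)N}.
\]
\end{lemma}

The upper bound on $\kappa_*$ is the limiting eigenvalue ratio of the ordinary Gaussian sketch. As an illustration, at $k=2d$ that ratio is about $34.0$, while numerical integration gives $\kappa_*\approx24.8$.

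\subsection{Random matrix theory}

We take limits with
\begin{equation}\label{eq:regime}
d,k\to\infty,\qquad \alpha=d/k\ \text{ in a fixed compact subset of }(0,1).
\end{equation}
Let $F_1$ be the Tracy-Widom distribution function for real matrices.

\begin{theorem}\label{thm:tw}
Let $A$ be any matrix of rank $d$, and use the weights $W_{ii}=1/\gamma(i/k)$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $(A^\T A)^{-1}\widehat\Sigma$. In the regime \eqref{eq:regime},
\[
\left(\frac{k^{2/3}}{\sigma_+}\log\{f(0)\lambda_{\max}\},\ -\frac{k^{2/3}}{\sigma_-}\log\{g(0)\lambda_{\min}\}\right)\overset{d}{\to}(Z_+,Z_-),
\]
where $Z_+$ and $Z_-$ are independent with distribution $F_1$.
\end{theorem}

\section{Optimal sketches}

\subsection{Asymptotics}

A total tolerance $x$ can be shared between the two edges by rescaling the output. The best division gives
\begin{equation}\label{eq:Psi}
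\Psi_\alpha(x)=\max_{y\in\mathbb R}\ F_1\!\left(\frac y{\sigma_+}\right)F_1\!\left(\frac{x-y}{\sigma_-}\right),
\end{equation}
which is a continuous and strictly increasing distribution function.

\begin{theorem}\label{thm:main}
In the regime \eqref{eq:regime}, with $n/d^2\to\infty$,
\[
\sup_{0<\epsilon<1}\left|\,\psi^*_{n,k,d}(\epsilon)-\Psi_\alpha\!\left(k^{2/3}\log\frac{\kappa_\epsilon}{\kappa_*(\alpha)}\right)\right|\to0 .
\]
This probability is attained up to $o(1)$, for every $A$ of rank $d$, by a deterministic multiple of the sketch in Theorem~\ref{thm:tw}.
\end{theorem}

The multiple is $(1+\epsilon)f(0)\exp(-yk^{-2/3})$, where $y$ attains the maximum in \eqref{eq:Psi}. By Lemma~\ref{lem:ode}, every multiple of the ordinary Gaussian sketch has success probability tending to zero throughout the critical window. Reweighting costs only $O(d^2)$ operations once the QR decomposition is available.

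\begin{corollary}\label{cor:size}
Fix $\epsilon,\delta\in(0,1)$ and let $d\to\infty$ with $n/d^2\to\infty$. Let $\alpha$ be the unique solution of $\kappa_*(\alpha)=\kappa_\epsilon$, and evaluate $N$ at this $\alpha$. The smallest size of a sketching algorithm that succeeds with probability at least $1-\delta$ on every $A$ of rank $d$ is
\[
\frac d\alpha+\frac{(1-\alpha)N}{\alpha^{4/3}}\,\Psi_\alpha^{-1}(1-\delta)\,d^{1/3}+o(d^{1/3}).
\]
\end{corollary}

\begin{remark}
The optimum does not require a dense multiplication with the full dataset. A Clarkson-Woodruff sketch with $d^4$ rows is a $d^{-3/4}$-subspace embedding with probability $1-O(d^{-1/2})$ (Woodruff, 2014). This distortion is $o(k^{-2/3})$, so applying such a sketch first changes neither limit theorem. The total cost is then $O(nd)+\mathrm{poly}(d)$.
\end{remark}

\subsection{Small oversampling}

The regime \eqref{eq:regime} excludes $d/k\to1$. In that case simple weights achieve the optimal order of $\kappa_\epsilon$ when $n\gg kd$.

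\begin{theorem}\label{thm:small}
Let $n\ge k\ge d\ge2$ and $r=k-d+1$. Then
\[
\psi^*_{n,k,d}(\epsilon)\le\kappa_\epsilon\,\frac{r+1}{k+1}+\Delta_{n,k,d}.
\]
Conversely, suppose that $t\ge2$ and $\kappa_\epsilon\ge12e^2t^2(2+\sqrt{2\log t})^2\,k/r$. Then a deterministic multiple of the weights $W_{ii}=(k-i+1)^{-3/2}$ succeeds with probability at least $1-4t^{-r}$.
\end{theorem}

For a square sketch, reweighting thus lowers the eigenvalue ratio from order $d^2$ (Edelman, 1988) to order $d$.

\section{Conclusion}

For very tall data and a sketch size proportional to $d$, the Tracy-Widom law describes the best embedding probability available to any sketching algorithm. Both spectral edges contribute to the limit, and reaching it requires a reweighting of the usual Gaussian sketch.

Some questions remain. The assumption $n\gg d^2$ enters only through $\Delta_{n,k,d}$, and we do not claim that it is the weakest possible. We give no rate of convergence. We also do not show that the weights attain the same limit when applied directly to a Hadamard or Clarkson-Woodruff sketch with $k$ rows.

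\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ahfock, D., Astle, W.J., Richardson, S.: On randomized sketching algorithms and the Tracy-Widom law. arXiv:2201.00450 (2022)
\item Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. \textbf{6} (1955)
\item Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. \textbf{234} (2023)
\item Bandeira, A.S., Cipolloni, G., Schr\"oder, D., van Handel, R.: Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453 (2024)
\item Bondar, J.V., Milnes, P.: Amenability: a survey for statistical applications of Hunt-Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete \textbf{57} (1981)
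\item Couillet, R., Hachem, W.: Analysis of the limiting spectral measure of large random matrices of the separable covariance type. Random Matrices Theory Appl. \textbf{3} (2014)
\item Ding, X., Yang, F.: Tracy-Widom distribution for heterogeneous Gram matrices with applications in signal detection. IEEE Trans. Inform. Theory \textbf{68} (2022)
\item Donoho, D.L., Ghorbani, B.: Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403 (2018)
\item Dykstra, R.L., Hewett, J.E.: Positive dependence of the roots of a Wishart matrix. Ann. Statist. \textbf{6} (1978)
\item Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. \textbf{9} (1988)
\item Epperly, E.N., Webber, R.J.: Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096 (2026)
\item Forrester, P.J., Rains, E.M.: Interpretations of some parameter dependent generalizations of classical matrix ensembles. Probab. Theory Related Fields \textbf{131} (2005)
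\item Halko, N., Martinsson, P.G., Tropp, J.A.: Finding structure with randomness. SIAM Review \textbf{53} (2011)
\item Helton, J.W., Rashidi Far, R., Speicher, R.: Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. Int. Math. Res. Not. (2007)
\item James, W., Stein, C.: Estimation with quadratic loss. Proc. Fourth Berkeley Symposium, vol.~1 (1961)
\item Jiang, T., Ma, Y.: Distances between random orthogonal matrices and independent normals. Trans. Amer. Math. Soc. \textbf{372} (2019)
\item Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal. \textbf{10} (1980)
\item Lehner, F.: Computing norms of free operators with matrix coefficients. Amer. J. Math. \textbf{121} (1999)
\item Nelson, J., Nguyen, H.L.: Lower bounds for oblivious subspace embeddings. ICALP (2014)
\item Parmaksiz, E., van Handel, R.: Computing extreme singular values of free operators. arXiv:2510.23987 (2025)
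\item Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) \textbf{34} (1973)
\item Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. \textbf{48} (2014)
\item Skorski, M.: Johnson-Lindenstrauss transforms with best confidence. COLT (2021)
\item Stewart, K.: Total variation approximation of random orthogonal matrices by Gaussian matrices. J. Theoret. Probab. \textbf{33} (2020)
\item Woodruff, D.P.: Sketching as a tool for numerical linear algebra. Found. Trends Theor. Comput. Sci. \textbf{10} (2014)
\item Yang, F.: Edge universality of separable covariance matrices. Electron. J. Probab. \textbf{24} (2019)
\end{list}}

\section*{Supplementary Material}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{theorem}{0}\setcounter{lemma}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
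\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}

The positive constants $c_0$ and $C$ may change from line to line. In asymptotic statements they are uniform over the regime \eqref{eq:regime}.

\subsection{Gaussian inequalities and random matrix theory}

Let $G$ be a centred Gaussian vector. We use three classical facts.
\begin{itemize}
\item If $K$ is symmetric and convex, then $\Pr(G+y\in K)\le\Pr(G\in K)$ for every $y$ (Anderson, 1955).
\item If $K,K'$ are closed, symmetric and convex, then $\Pr(G\in K\cap K')\ge\Pr(G\in K)\Pr(G\in K')$ (Royen, 2014).
\item If $K$ is convex, then $\theta\mapsto\Pr\{(G,\theta)\in K\}$ is log-concave (Pr\'ekopa, 1973).
\end{itemize}

The next result is the Gaussian case of the Tracy-Widom law for separable covariance matrices (Ding and Yang, 2022, building on Yang, 2019). For the description of the edge, see Couillet and Hachem (2014). The matrix $G$ is as in \eqref{eq:blocks}.

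\begin{theorem}\label{thm:sep}
Let $P,Q$ be deterministic symmetric matrices with spectra in a fixed compact subset of $(0,\infty)$. Let $\lambda_1$ be the largest eigenvalue of $P^{-1}GQ^{-1}G^\T$. Consider the equations
\[
a=k^{-1}\tr(zP-b)^{-1},\qquad b=k^{-1}\tr(Q-a)^{-1}.
\]
The branch with $a\to0$ as $z\to\infty$ defines a measure $\varrho$ by $\int(z-x)^{-1}\varrho(dx)=(d_1+kab)/z$. Its right edge $\lambda_+$ is the least $z>0$ admitting a solution with $zP-b\succ0$ and $Q-a\succ0$. Suppose that both matrices are at least $c_0I$ at $z=\lambda_+$. Then $\varrho$ has density asymptotic to $\pi^{-1}\varpi\sqrt{\lambda_+-x}$ at this edge, for some $\varpi>0$, and $\varpi^{2/3}(\lambda_1-\lambda_+)$ converges in distribution to $F_1$.
\end{theorem}

We need it in the following form.

\begin{lemma}\label{lem:sep}
Let $P,Q$ be deterministic, symmetric and bounded in norm. Put
\[
m_P(b)=k^{-1}\tr(P-b)^{-1},\qquad m_Q(a)=k^{-1}\tr(Q-a)^{-1},\qquad M(b)=b-m_Q(m_P(b)).
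\]
Fix a sign. Suppose that $M'(b_*)=0$ at a bounded point $b_*$ with $\pm(P-b_*)\succeq c_0$ and $\pm(Q-m_P(b_*))\succeq c_0$. Then, uniformly under these hypotheses, the event on the right of \eqref{eq:lmi} has probability
\[
F_1\big(\pm k^{2/3}M(b_*)/\varsigma\big)+o(1),\qquad\text{where}\quad\varsigma^3=\frac{|M''(b_*)|}{2m_P'(b_*)^2}.
\]
\end{lemma}

\begin{proof}
Negating $P,Q,G$ and $b$ exchanges the signs, so take the sign $+$. Adding a scalar to $P$ adds it to $b_*$ and $M(b_*)$, leaves $\varsigma$ unchanged, and moves the probability monotonically. We may therefore assume that $k^{2/3}M(b_*)$ is bounded. Then $a_*=m_P(b_*)$ and $b_*=m_Q(a_*)+o(1)$ are positive, so $P,Q\succeq c_0$. The event is $\{\lambda_1\le1\}$.

Let $M(z,b)=b-m_Q(k^{-1}\tr(zP-b)^{-1})$. Where the two resolvents are positive, this function is increasing in $z$ and strictly concave in $b$. Write $m'=m_P'(b_*)=1/m_Q'(a_*)$ and $\beta=a_*+b_*m'$. At $(1,b_*)$ we have $\partial_bM=0$ and $\partial_zM=\beta/m'$. Solving $M=\partial_bM=0$ near this point gives
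\[
1-\lambda_+=(1+o(1))M(b_*)m'/\beta,\qquad b(\lambda_+)=b_*+o(1).
\]
In particular, Theorem~\ref{thm:sep} applies. Up to factors $1+o(1)$, as $z\downarrow\lambda_+$ we have
\[
b(\lambda_+)-b(z)\sim\left\{\frac{2\beta(z-\lambda_+)}{m'|M''(b_*)|}\right\}^{1/2},\qquad \frac{d(ab)}{db}\to\beta .
\]
Hence $\varpi=(1+o(1))k\beta\{2\beta/(m'|M''(b_*)|)\}^{1/2}$, and $\varpi^{2/3}(1-\lambda_+)=k^{2/3}M(b_*)/\varsigma+o(1)$. The argument applies to every sequence of matrices satisfying the hypotheses, which gives uniformity.
\end{proof}

Finally, let $X=X_0+\sum_eg_eX_e$ be a real square matrix of size comparable to $k$, where the $g_e$ are independent standard Gaussians. Assume that $\|X_0\|=O(1)$, and that the entries have variance $O(1/k)$ and are independent, apart from symmetry when $X$ is symmetric. Its free model is $X_{\rm free}=X_0\otimes1+\sum_eX_e\otimes x_e$, where the $x_e$ are free semicircular elements for a faithful trace $\tau$.

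\begin{theorem}\label{thm:free}
(i) For deterministic symmetric $B$ of bounded norm, the Hausdorff distance between the spectra of $XX^\T+B$ and $X_{\rm free}X_{\rm free}^*+B\otimes1$ tends to zero in probability (Bandeira et al., 2024, Theorem 2.5).

(ii) Let $X$ be symmetric and $\operatorname{Im}z>0$. Then $Y(z)=(\mathrm{id}\otimes\tau)(X_{\rm free}-z)^{-1}$ is the unique solution of
\[
Y^{-1}=X_0-z-\textstyle\sum_eX_eYX_e
\]
with positive definite imaginary part (Helton et al., 2007). Moreover, $\|\mathbb E(X-z)^{-1}-Y(z)\|\le Ck^{-1}(\operatorname{Im}z)^{-5}$ (Bandeira et al., 2023, Theorem 2.8).
\end{theorem}

\subsection{Proof of Lemma \ref{lem:reduce}}

The first inequality holds because reweighted sketches satisfy Definition~\ref{def:alg}. For the second, let $\mathbb G$ be the group of upper triangular matrices with positive diagonal. Given $\xi>0$, choose a compact set $K\subset\mathbb G$ with $\Pr(R\notin K)\le\xi$. The group is solvable, so it has Reiter's property (Bondar and Milnes, 1981): there is a random $B\in\mathbb G$ such that the laws of $TB$ and $B$ are within $\xi$ in total variation for all $T\in K$.

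Take $A=UB$, where $U$ is an independent, uniformly distributed matrix with orthonormal columns. It suffices to bound the average success probability of a deterministic algorithm. We may assume that its queries are orthonormal and its output is positive definite.

Consider a rotation of $\mathbb R^n$ that fixes the first $j-1$ coordinates and is chosen as a function of the first $j-1$ rows of $A$. It preserves the law of $A$ given $B$. Apply such rotations in turn, carrying the $j$th query to the $j$th coordinate vector. This shows that, given $B$, the answers are distributed as the first $k$ rows of $UB$. The output is a function of the answers, and success depends only on the output and $B$.

At a cost of $\Delta_{n,k,d}$, we may thus replace the rescaled answers by $VRB$, where $VR$ is the QR decomposition of a Gaussian matrix. Here $V,R,B$ are independent. Write $\widehat\Sigma=(LRB)^\T LRB$, where $L\in\mathbb G$ is a function of $(V,RB)$. Success means that $LR\in\mathcal E$, the set of matrices whose squared singular values lie in $[1-\epsilon,1+\epsilon]$. The law of $(V,R,RB)$ is within $2\xi$ of that of $(V,R,B)$, and under the latter $L$ is independent of $R$. Letting $\xi\to0$ gives
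\[
\psi^*_{n,k,d}(\epsilon)\le\sup_{L\in\mathbb G}\Pr(LR\in\mathcal E)+\Delta_{n,k,d}.
\]

Now split the indices after any position $j$:
\[
LR=\begin{pmatrix}L_1R_1&L_1G+L_{12}R_2\\0&L_2R_2\end{pmatrix}.
\]
With the diagonal blocks fixed, this matrix and its inverse are both affine in the upper right block. Changing the sign of that block preserves the singular values. So the values of the block for which $LR\in\mathcal E$ form a symmetric convex set. By Anderson's inequality, setting $L_{12}=0$ does not reduce the probability. Doing this for $j=1,\dots,d-1$ makes $L$ diagonal, and we take $W=L^2$. \qed

\subsection{Proof of Lemma \ref{lem:corr}}

The conditions \eqref{eq:lmi} define closed symmetric convex sets of matrices $G$, so (a) is Royen's inequality. The block matrices in \eqref{eq:lmi} for $\Gamma$ and for $\Gamma/\kappa$ are both affine in $(G,\Gamma_1,\Gamma_2^{-1})$, so (c) follows from Pr\'ekopa's theorem.

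For (b), put $W=\Gamma^{-1}$. We show that the ordered eigenvalues of $R^\T WR$ are associated, meaning that bounded increasing functions of them have non-negative covariance. For $W=I$ this is due to Dykstra and Hewett (1978). It implies (b), because $\{\lambda_{\max}\le1\}$ is a decreasing event and $\{\lambda_{\min}\ge1/\kappa\}$ is an increasing one.

Let $H_m$ be the analogue of $R^\T WR$ formed from the trailing $m\times m$ blocks. Then $H_m$ is a rank one update of $0\oplus H_{m-1}$ by an independent row of $W^{1/2}R$. Let $0=\theta_1<\dots<\theta_m$ be the eigenvalues of $0\oplus H_{m-1}$. The Gaussian part of the new row is rotation invariant. Hence, given $\theta$, the eigenvalues $\lambda_1<\dots<\lambda_m$ of $H_m$ are distributed as those of $\diag(\theta)+yy^\T$. Here the $y_j^2$ are independent gamma variables with a common rate, and their law does not depend on $\theta$.

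We use the standard change of variables (see Forrester and Rains, 2005)
\[
y_j^2=\frac{\prod_i(\lambda_i-\theta_j)}{\prod_{i\ne j}(\theta_i-\theta_j)},\qquad\sum_jy_j^2=\sum_i(\lambda_i-\theta_i).
\]
By Cauchy's determinant its Jacobian is $\prod_{i<j}(\lambda_j-\lambda_i)/(\theta_j-\theta_i)$. The conditional density of $\lambda$ therefore has the form
\[
\prod_{i<j}(\lambda_j-\lambda_i)\prod_iw_\theta(\lambda_i)
\]
on the box $\theta_i<\lambda_i<\theta_{i+1}$, where $\theta_{m+1}=\infty$. The mixed second derivatives of its logarithm are positive. By the FKG inequality (Karlin and Rinott, 1980), $\lambda$ is conditionally associated.

For fixed $y$, each $\lambda_i$ increases with $\theta$. So conditional expectations of increasing functions of $\lambda$ are increasing in $\theta$. The law of total covariance and induction on $m$ complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:ode}}

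\emph{Local solution.} Along the segment $uf+vg=h$ with $u,v>0$, the quantity $v^2g-u^2f$ has non-vanishing derivative. A positive solution of \eqref{eq:uv} is therefore unique, and varies smoothly. At $s=\alpha$ it is $u=v=(1-\alpha)\sqrt{\alpha/(1+\alpha)}$, so the system has a local solution. As $s$ decreases, $f$ decreases while $g$ and $h$ increase. Thus $g>f$ and $\mu'=\{h+2s(g-f)\}/h^2>0$. The second equation in \eqref{eq:uv} reads $\mu'(v^2g-u^2f)=s=\mu h$.

Put $u_+=u$, $u_-=-v$ and $e_\pm=(\mu'u_\pm^2)'+2\mu'u_\pm+2\mu$. Using \eqref{eq:ode} and $uf+vg=h$, we find
\[
fe_+-ge_-=(\mu'u^2f-\mu'v^2g+\mu h)'=0,\qquad
\frac fue_++\frac gve_-=\mu''h+2\mu'h'+\mu h''=0 .
\]
Hence $e_+=e_-=0$. Also $\mu/\mu'=\alpha(1-\alpha)/(1+\alpha)$ at $s=\alpha$. We have shown that
\begin{equation}\label{eq:adj}
(\mu'u_\pm^2)'+2\mu'u_\pm+2\mu=0,\qquad(\mu'u_\pm^2)(\alpha)=(1-\alpha)\mu(\alpha).
\end{equation}

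\emph{Continuation to $s=0$.} By \eqref{eq:adj}, both $\mu'u^2$ and $\mu'u^2f$ are decreasing in $s$, so they are at least some $c_0>0$. With $y=g/h$,
\[
\frac1{v^2}=\frac{\mu'g}{\mu'u^2f+s}\le\frac y{c_0}+2y^2,\qquad
-(\log y)'=\frac1v-2y+\frac{2f}h\le\sqrt{\frac y{c_0}}-(2-\sqrt2)y+\frac{2f(\alpha)}{h(\alpha)} .
\]
The last expression is bounded above, so $y$ stays bounded. In turn $1/v$, $g$, $h$, $\mu'$, $1/u$ and $1/f$ stay bounded. The solution remains in a compact part of its domain. It therefore extends to $[0,\alpha]$ and depends smoothly on $\alpha$. Integrating $h'=2(f-g)$ gives $\mathcal Tf-\mathcal Tg=uf+vg-h=0$. Clearly $\mathcal Tf>0$ and $\kappa_*>1$.

\emph{An identity.} Let $\phi$ be Lipschitz, with $|\phi'|$ bounded away from zero. Write
\[
\phi^2/\phi'=2u_\pm\phi-u_\pm^2\phi'+(\phi-u_\pm\phi')^2/\phi' .
\]
Integrating by parts, with \eqref{eq:adj} and $\mu(0)=0$, gives
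\begin{equation}\label{eq:dual}
\int_0^\alpha\mathcal T\phi\,d\mu=N_\pm\phi(0)+\int_0^\alpha\frac{(\phi-u_\pm\phi')^2}{\phi'}\,d\mu,\qquad N_\pm=(\mu'u_\pm^2)(0).
\end{equation}
This plays the role of a dual certificate for variational edge formulas of the kind given by Lehner (1999) and Parmaksiz and van Handel (2025). Taking $\phi=f$ and $\phi=g$ shows that $N_+=N/f(0)$ and $N_-=N/g(0)$.

\emph{Properties of $\kappa_*$.} For $\phi=1\pm s/\sqrt\alpha$ we have $\mathcal T\phi=(1\pm\sqrt\alpha)^2$. Hence \eqref{eq:dual} gives
\[
(1+\sqrt\alpha)^2\mu(\alpha)>N_+,\qquad(1-\sqrt\alpha)^2\mu(\alpha)\le N_- .
\]
The first inequality is strict because $u(\alpha)\neq\sqrt\alpha+\alpha$. Since $\kappa_*=N_+/N_-$, the upper bound follows.

Finally, differentiate $\gamma=\mathcal Tf$ in $\alpha$ and apply the linearisation of \eqref{eq:dual} at $f$:
\[
\int_0^\alpha\partial_\alpha\gamma\,d\mu=N\,\partial_\alpha\log f(0)+\mu(\alpha)\{f(\alpha)+(1-\alpha)f'(\alpha)\}.
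\]
The same holds with $g$ in place of $f$. Subtracting and inserting \eqref{eq:terminal} yields $N\,\partial_\alpha\log\kappa_*=2\mu(\alpha)/\sqrt\alpha=1/(1-\alpha)$. \qed

\subsection{The conditional law of one edge}

Put $\phi_+=f/f(0)$, $\phi_-=g/g(0)$ and $\gamma_\pm=\mathcal T\phi_\pm$. Thus $\gamma_+=\gamma/f(0)$ and $\gamma_-=\gamma/g(0)$. Identify a diagonal matrix $\Gamma$ with the function equal to $\Gamma_{ii}$ on $((i-1)/k,i/k]$, and set
\[
L_\pm(\Gamma)=\log\left(\frac1{N_\pm}\int_0^\alpha\Gamma\,d\mu\right).
\]

\begin{proposition}\label{prop:edge}
There is $\eta>0$ such that, for every deterministic sequence with $\|\Gamma-\gamma_\pm\|_\infty\le\eta$, there are deterministic numbers $\pi_\pm(\Gamma)$ satisfying
\[
\Pr\{E_\pm(\Gamma)\mid\mathcal F\}=\pi_\pm(\Gamma)+o_p(1),\qquad
\pi_\pm(\Gamma)\le F_1\big(\pm k^{2/3}L_\pm(\Gamma)/\sigma_\pm\big)+o(1).
\]
The second relation holds with equality if $\|\Gamma-\gamma_\pm\|_\infty=O(k^{-2/3})$.
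\end{proposition}

\begin{proof}
Fix the sign. Within this proof, write $\phi,u,\gamma,N,\sigma,L$ for $\phi_\pm,u_\pm,\gamma_\pm,N_\pm,\sigma_\pm,L_\pm$. Then $\phi(0)=1$, $u=\phi/\phi'$ has sign $\pm$, and
\[
(N\sigma)^3=\int_0^\alpha|u|\phi^3(\mu+u\mu')^2\,d\mu .
\]

\emph{Step 1: a reference solution.} Let
\[
\rho=\sqrt{1-s},\qquad a^\circ=1-1/\phi,\qquad b^\circ=(1-\alpha)\phi(\alpha)+2\int_s^\alpha\phi-\rho^2\phi .
\]
Then $\gamma-b^\circ=(u+\rho^2)\phi$, and
\begin{equation}\label{eq:ref}
\begin{pmatrix}p&c\\c&q\end{pmatrix}:=\begin{pmatrix}\gamma-b^\circ&-\rho\\-\rho&1-a^\circ\end{pmatrix}^{-1}
=\frac1u\begin{pmatrix}1/\phi&\rho\\\rho&(u+\rho^2)\phi\end{pmatrix}.
\end{equation}
Differentiation gives $(a^\circ)'=p$ and $(b^\circ)'=-q$, with $a^\circ(0)=b^\circ(\alpha)=0$. The linear equation $(b^\circ)'=-(\gamma-b^\circ)/u$ and the positivity of $\gamma$ imply that $\pm b^\circ>0$ on $[0,\alpha)$. For either sign, therefore, $\gamma-b^\circ>0$ and $p,q,c$ all have sign $\pm$.

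Put $\nu=\phi^2(\mu'u^2-\rho^2\mu)$. By \eqref{eq:adj},
\begin{equation}\label{eq:jacobi}
\mu'=c^2\mu+p^2\nu,\qquad-\nu'=q^2\mu+c^2\nu,\qquad\mu(0)=\nu(\alpha)=0 .
\end{equation}
In particular $\nu>0$ on $[0,\alpha)$. Write $\bar s=d_1/k$, and let $\bar a,\bar b,\bar\mu,\bar\nu$ be the values of $a^\circ,b^\circ,\mu,\nu$ at $\bar s$.

\emph{Step 2: the two diagonal blocks.} With $P,Q$ as in \eqref{eq:blocks}, the resolvents $(P-b)^{-1}$ and $(Q-a)^{-1}$ are diagonal blocks of the inverses of
\begin{equation}\label{eq:lin}
\begin{pmatrix}\Gamma_1-b&-R_1\\-R_1^\T&I\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}\Gamma_2&-R_2\\-R_2^\T&(1-a)I\end{pmatrix}.
\end{equation}
Replace $R_{ii}$ by $\rho_i=\sqrt{1-(i-1)/k}$, multiply the Gaussian entries by $\sqrt t$ with $0\le t\le1$, and pass to the free models. We seek a solution of the equation in Theorem~\ref{thm:free}(ii) that is a direct sum of $2\times2$ blocks
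\begin{equation}\label{eq:dyson}
Y_i=\begin{pmatrix}p_i&c_i\\c_i&q_i\end{pmatrix}=\begin{pmatrix}\Gamma_{ii}-z-b_i&-\rho_i\\-\rho_i&1-z-a_i\end{pmatrix}^{-1}.
\end{equation}
The equation reduces to two separate fixed point problems:
\begin{equation}\label{eq:fixed}
\begin{aligned}
a_i&=\frac tk\sum_{j<i}p_j,& b_i&=b+\frac tk\sum_{i<j\le d_1}q_j&&(i\le d_1),\\
a_i&=a+\frac tk\sum_{d_1<j<i}p_j,\quad& b_i&=\frac tk\sum_{j>i}q_j&&(i>d_1).
\end{aligned}
\end{equation}
Note that $\partial p_i/\partial b_i=p_i^2$, $\partial q_i/\partial a_i=q_i^2$ and $\partial p_i/\partial a_i=\partial q_i/\partial b_i=c_i^2$.

For the first problem, the continuous linearisation at the reference solution is
\[
\mathcal K(x,y)(s)=\left(\int_0^s(c^2x+p^2y),\ \int_s^{\bar s}(q^2x+c^2y)\right).
\]
By \eqref{eq:jacobi}, $\mathcal K(\mu,\nu)=(\mu,\nu-\bar\nu)$. Take $\omega=(\mu+\xi e^{Cs},\nu)$, with $C\ge\sup c^2$ and $\xi>0$ small. Then, componentwise,
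\[
\mathcal K\omega\le\omega-(\xi,\bar\nu/2)\le(1-2\theta)\omega
\]
for some $\theta>0$, and $\omega$ is bounded below on $[0,\bar s]$. For the second problem the same argument works on $[\bar s,\alpha]$ with $\omega=(\mu,\nu+\xi e^{C(\alpha-s)})$.

Let $z$ be real, and suppose that $|z|$, $|a-\bar a|$, $|b-\bar b|$ and $\|\Gamma-\gamma\|_\infty$ are at most $\eta_0$. Consider the box
\[
0\le\pm(a_i,b_i)\le\pm(a^\circ,b^\circ)(i/k)+\beta\,\omega(i/k).
\]
For small $\beta$ and $\eta_0$, the matrix inverted in \eqref{eq:dyson} has positive diagonal entries and determinant of sign $\pm$ on this box, all bounded away from zero. The quantities $|p_i|,|q_i|,|c_i|$ increase with $\pm a_i$ and $\pm b_i$. They therefore exceed their reference values by at most $O(\beta+\eta_0+1/k)$. Consequently the maps in \eqref{eq:fixed} are monotone, and have Lipschitz constant at most $1-\theta$ in the $\omega$-weighted supremum norm.

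At $t=1$ these maps move the reference point by $O(\eta_0+1/k)$. If $\eta_0$ is small compared with $\theta\beta$, they send the outer corner into the box. By monotonicity they then preserve the box for all $t\in[0,1]$. Each has a unique fixed point there, which is locally analytic in $z$ by the implicit function theorem.

The Jacobians are non-negative contractions, so the Neumann series gives $\partial_za_i,\partial_zb_i\ge0$. Thus
\[
\partial_zY_i=Y_i\diag(1+\partial_zb_i,\,1+\partial_za_i)\,Y_i\succ0 .
\]
The analytic continuation has positive definite imaginary part just above the real axis. By Theorem~\ref{thm:free}(ii) it equals $Y(z)$. As $Y$ continues analytically with real values across $(-\eta_0,\eta_0)$, this interval contains no spectrum of the free models, for any $t$.

It follows that the free versions of $P-b$ and $Q-a$ have inverses of norm at most $1/\eta_0$ for every $t$. At $t=z=0$ these inverses are $\diag(p_i)$ and $\diag(q_i)$, which have sign $\pm$. By continuity in $t$, at $t=1$ we have
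\begin{equation}\label{eq:gap}
\pm(P_{\rm free}-b)\succeq\eta_0,\qquad\pm(Q_{\rm free}-a)\succeq\eta_0 .
\end{equation}

From now on take $t=1$ and $z=0$, and put
\[
m_1(b)=\frac1k\sum_{i\le d_1}p_i,\qquad m_2(a)=\frac1k\sum_{i>d_1}q_i,\qquad M(b)=b-m_2(m_1(b)).
\]
The functions $m_1,m_2$ are the free counterparts of $m_P,m_Q$. By \eqref{eq:gap} their derivatives of each order are bounded, $m_1',m_2'\ge c_0$, and $\pm M''\le-c_0$.

The same contraction argument solves the continuous problems, in which the sums are integrals and $\Gamma=\gamma$. This defines smooth functions $m_1^\circ,m_2^\circ,M^\circ$. The continuous solutions satisfy \eqref{eq:fixed} up to $O(\|\Gamma-\gamma\|_1+1/k)$. Hence the discrete and continuous fixed points are uniformly within that distance, and so
\begin{equation}\label{eq:stable}
\|m_j-m_j^\circ\|_\infty=O(\|\Gamma-\gamma\|_1+1/k),\qquad j=1,2 .
\end{equation}

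\emph{Step 3: location and scale of the edge.} For $b$ near $\bar b$, take $a=m_1(b)$ and join the two solutions. Let $\tilde a,\tilde b$ be the continuous functions with $\tilde a(0)=\tilde b(\alpha)=0$ and slopes $p_i,-q_i$ on the $i$th interval. Put $\tilde\phi=1/(1-\tilde a)$. On the $i$th interval,
\[
\tilde a=a_i+O(1/k),\qquad\tilde b=b_i-M(b)\mathbf 1(i\le d_1)+O(1/k),\qquad\tilde\phi^2/\tilde\phi'=1/p_i .
\]
Equation \eqref{eq:dyson} gives
\[
\frac1{p_i}=\Gamma_{ii}-b_i-\frac{\rho_i^2}{1-a_i},\qquad q_i=\frac1{1-a_i}+\frac{\rho_i^2p_i}{(1-a_i)^2}.
\]
The second relation shows that $(\tilde b+\rho^2\tilde\phi)'=-2\tilde\phi+O(1/k)$. The first then yields
\begin{equation}\label{eq:glue}
\mathcal T\tilde\phi=\Gamma-M(b)\mathbf 1_{[0,\bar s]}+O(1/k).
\end{equation}
Inserting this in \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:margin}
\pm\bar\mu M(b)=\pm N(e^{L(\Gamma)}-1)-D(b)+O(1/k),\qquad
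D(b)=\int_0^\alpha\frac{(\tilde\phi-u\tilde\phi')^2}{|\tilde\phi'|}\,d\mu\ge0 .
\end{equation}

In the continuous problem \eqref{eq:margin} is exact, with $L=0$, and $b=\bar b$ gives the reference solution. By \eqref{eq:jacobi}, $b=\bar b+\zeta\bar\nu$ gives $\tilde a=a^\circ+\zeta\mu+O(\zeta^2)$ in Lipschitz norm. Hence $(m_1^\circ)'(\bar b)=\bar\mu/\bar\nu$ and $\tilde\phi-u\tilde\phi'=-\zeta\phi^2(\mu+u\mu')+O(\zeta^2)$. Therefore
\begin{equation}\label{eq:scale}
\pm\bar\mu M^\circ(\bar b+\zeta\bar\nu)=-(N\sigma)^3\zeta^2+O(\zeta^3),\qquad
\frac{|(M^\circ)''(\bar b)|}{2(m_1^\circ)'(\bar b)^2}=\left(\frac{N\sigma}{\bar\mu}\right)^3 .
\end{equation}

Fix a small interval $\mathcal I$ centred at $\bar b$. By \eqref{eq:stable} and \eqref{eq:scale}, we can choose $\eta\le\eta_0$ so that $m_1(\mathcal I)$ lies within $\eta_0/2$ of $\bar a$, and $\pm M$ attains its maximum over $\mathcal I$ at a point $b_*$ in the middle half of $\mathcal I$. Define
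\[
\varsigma^3=\frac{|M''(b_*)|}{2m_1'(b_*)^2},\qquad\pi_\pm(\Gamma)=F_1\big(\pm k^{2/3}M(b_*)/\varsigma\big).
\]
The scale $\varsigma$ is bounded above and away from zero. Since third derivatives are bounded, uniform convergence in \eqref{eq:stable} carries over to the first two derivatives and to the maximiser. Thus
\begin{equation}\label{eq:scaleconv}
\|\Gamma-\gamma\|_1\to0\quad\Longrightarrow\quad\bar\mu\varsigma=N\sigma+o(1).
\end{equation}

\emph{Step 4: the bound on $\pi_\pm$.} Pass to a subsequence along which
\[
\pm k^{2/3}L(\Gamma)\to x\in[-\infty,\infty],\qquad k^{2/3}D(b_*)\to D_\infty\in[0,\infty].
\]
If $x=\infty$ there is nothing to prove. If $x=-\infty$, or if $x$ is finite and $D_\infty=\infty$, then \eqref{eq:margin} gives $\pi_\pm\to0$.

In the remaining case $D(b_*)\to0$ and $M(b_*)\to0$. The functions $\tilde\phi$ and $|\tilde\phi'|$ are bounded above and away from zero, so
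\[
D(b_*)\ge c_0\int_0^\alpha\{(\log\tilde\phi-\log\phi)'\}^2\,ds .
\]
As $\tilde\phi(0)=\phi(0)$, it follows that $\|\mathcal T\tilde\phi-\gamma\|_1\to0$. By \eqref{eq:glue}, $\|\Gamma-\gamma\|_1\to0$. Now \eqref{eq:margin} and \eqref{eq:scaleconv} give
\[
\pi_\pm=F_1\{(x-D_\infty/N)/\sigma\}+o(1)\le F_1(x/\sigma)+o(1).
\]

If $\|\Gamma-\gamma\|_\infty=O(k^{-2/3})$, then at $b=\bar b$ we have $\tilde\phi=\phi+O(k^{-2/3})$ in Lipschitz norm, so $D(\bar b)=O(k^{-4/3})$. Since $b_*$ maximises $\pm M$, equation \eqref{eq:margin} forces $D(b_*)=O(1/k)$. Hence $D_\infty=0$, and equality holds.

\emph{Step 5: return to the random blocks.} Replacing $R_{ii}$ by $\rho_i$ perturbs each matrix in \eqref{eq:lin} by a matrix $\Xi$ that is independent of the Gaussian entries. It satisfies $\|\mathbb E\Xi\|=O(1/k)$ and $\mathbb E\|\Xi\|^2=O(k^{-1}\log k)$. By Theorem~\ref{thm:free}(i), with probability tending to one, $\|R\|\le C$ and \eqref{eq:gap} holds for $P,Q$ with $\eta_0/2$ in place of $\eta_0$. On this event the matrices \eqref{eq:lin}, like their free models, have spectra in $\{c_0\le|x|\le C\}$.

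Choose a smooth compactly supported function $\varphi$ equal to $1/x$ on that set, and let $X$ be either matrix in \eqref{eq:lin}. We claim that
\[
\|\mathbb E\varphi(X)-(\mathrm{id}\otimes\tau)X_{\rm free}^{-1}\|=O(k^{-1}\log k).
\]
Without $\Xi$, this follows from Theorem~\ref{thm:free}(ii) and the Helffer-Sj\"ostrand formula. The first two derivatives of $X\mapsto\varphi(X)$ are bounded in operator norm, by the Fourier representation of $\varphi$. A second order Taylor expansion therefore accounts for $\Xi$.

The trace of a diagonal block of $\varphi(X)$, divided by $k$, is a $C/k$-Lipschitz function of the underlying standard Gaussian variables. Here each chi variable is written as the norm of a Gaussian vector. Gaussian concentration and a union bound over a grid of mesh $1/k$ give
\[
\sup_{|b-\bar b|\le\eta_0}|m_P(b)-m_1(b)|+\sup_{|a-\bar a|\le\eta_0}|m_Q(a)-m_2(a)|=O_p(k^{-1}\log k).
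\]
So, with probability tending to one, $\pm\{b-m_Q(m_P(b))\}$ has an interior maximum on $\mathcal I$. Its value is $\pm M(b_*)+o_p(k^{-2/3})$, and the associated scale is $\varsigma+o_p(1)$. Since $G$ is independent of $\mathcal F$, Lemma~\ref{lem:sep} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tw}}

Suppose that $\Gamma$ is within $\eta$ of $\gamma_+$ and $\Gamma/\kappa$ is within $\eta$ of $\gamma_-$. By Proposition~\ref{prop:edge}, $\Pi_+$ and $\Pi_-$ are asymptotically deterministic. Parts (a) and (b) of Lemma~\ref{lem:corr} give
\[
\mathbb E|J(\Gamma)-\Pi_+\Pi_-|\le\mathbb E\Pi_+\,\mathbb E\Pi_--\mathbb E(\Pi_+\Pi_-)\to0 .
\]
Consequently
\begin{equation}\label{eq:product}
J(\Gamma)=\pi_+(\Gamma)\,\pi_-(\Gamma/\kappa)+o_p(1).
\end{equation}
For bounded $y_+,y_-$, take
\begin{equation}\label{eq:choice}
\Gamma_{ii}=\exp(y_+k^{-2/3})\,\gamma_+(i/k),\qquad\kappa=\kappa_*\exp\{(y_++y_-)k^{-2/3}\}.
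\end{equation}
Then $L_+(\Gamma)=y_+k^{-2/3}+O(1/k)$ and $L_-(\Gamma/\kappa)=-y_-k^{-2/3}+O(1/k)$. The equality case of the proposition yields
\begin{equation}\label{eq:attain}
J(\Gamma)=F_1(y_+/\sigma_+)F_1(y_-/\sigma_-)+o_p(1).
\end{equation}
The event $E_+(\Gamma)\cap E_-(\Gamma/\kappa)$ says that $k^{2/3}\log\{f(0)\lambda_{\max}\}\le y_+$ and $-k^{2/3}\log\{g(0)\lambda_{\min}\}\le y_-$. Taking expectations proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Consider any sequence of values of $\epsilon$. Put $\kappa=\kappa_\epsilon$ and $x=k^{2/3}\log(\kappa/\kappa_*)$. By monotonicity in $\epsilon$, we may assume that $x$ is bounded, so that $\Psi=\Psi_\alpha(x)$ is bounded away from zero.

Let $\Gamma^*$ be given by \eqref{eq:choice}, with $y_+$ a maximiser in \eqref{eq:Psi} and $y_-=x-y_+$. By \eqref{eq:attain}, $J(\Gamma^*)=\Psi+o_p(1)$, which proves attainment. By Lemma~\ref{lem:reduce}, it remains to show that $\mathbb EJ(\Gamma)\le\Psi+o(1)$ for every deterministic sequence $\Gamma$.

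\emph{Weights near the optimum.} For every $\Gamma$,
\[
L_+(\Gamma)-L_-(\Gamma/\kappa)=\log(\kappa N_-/N_+)=xk^{-2/3}.
\]
Suppose that $\|\Gamma-\Gamma^*\|_\infty\le\eta/2$. For large $k$ both parts of Proposition~\ref{prop:edge} apply, and \eqref{eq:product} gives
\begin{equation}\label{eq:local}
J(\Gamma)\le F_1\big(k^{2/3}L_+(\Gamma)/\sigma_+\big)\,F_1\big(-k^{2/3}L_-(\Gamma/\kappa)/\sigma_-\big)+o_p(1)\le\Psi+o_p(1).
\end{equation}

\emph{Arbitrary weights.} With probability tending to one, all diagonal entries of $RR^\T$ lie in $[(1-\alpha)/2,3]$. Success requires $\Gamma_{ii}/\kappa\le(RR^\T)_{ii}\le\Gamma_{ii}$. We may therefore assume that all $\Gamma_{ii}$ lie in $[(1-\alpha)/2,3\kappa]$.

Let $\Gamma^{(t)}$ run from $\Gamma^*$ at $t=0$ to $\Gamma$ at $t=1$, along a straight line in the coordinates $(\Gamma_1,\Gamma_2^{-1})$. For a sufficiently small $t>0$, independent of $k$, the bound \eqref{eq:local} applies to $\Gamma^{(t)}$. By Lemma~\ref{lem:corr}(c),
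\[
J(\Gamma)\le J(\Gamma^{(t)})^{1/t}\,J(\Gamma^*)^{1-1/t}\le\Psi+o_p(1).
\]
Since $J\le1$, taking expectations finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:small}}

For any positive diagonal $W$, we have $\|W^{1/2}R\|^2\ge W_{dd}R_{dd}^2$ and $\|R^{-1}W^{-1/2}\|^2\ge\|R^{-1}e_d\|^2/W_{dd}$. The ratio of the extreme eigenvalues of $R^\T WR$ is thus at least $R_{dd}^2\|R^{-1}e_d\|^2$. By the distribution of Hotelling's statistic, this has the law of $1+\chi^2_{d-1}/\chi^2_{r+1}$, with independent chi-square variables. Its reciprocal has mean $(r+1)/(k+1)$. Markov's inequality and Lemma~\ref{lem:reduce} give the first claim.

For the second, put $T=\sqrt kR$, $r_i=k-i+1$ and $w_i=r_i^{-3/2}$. The trailing block $T_{\ge i}$ is distributed as the triangular factor of a standard Gaussian $r_i\times(d-i+1)$ matrix. The leading block $T_{\le i}$ is that of a $k\times i$ matrix. Each of the bounds
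\[
\|T_{\ge i}\|\le(2+\sqrt{2\log t})\sqrt{r_i},\qquad\|T_{\le i}^{-1}\|\le et\sqrt k/r_i
\]
fails with probability at most $t^{-r_i}$. The first is Gaussian concentration. The second follows from Halko et al. (2011, Proposition A.3), or from a chi-square tail bound when $i=1$. All the bounds hold together with probability at least $1-4t^{-r}$.

On that event, summation by parts with the conventions $w_0=0$ and $w_{d+1}^{-1}=0$ gives
\begin{align*}
\|T^\T WT\|&\le\sum_i(w_i-w_{i-1})\|T_{\ge i}\|^2\le3(2+\sqrt{2\log t})^2r^{-1/2},\\
\|(T^\T WT)^{-1}\|&\le\sum_i(w_i^{-1}-w_{i+1}^{-1})\|T_{\le i}^{-1}\|^2\le4e^2t^2k\,r^{-1/2}.
\end{align*}
Here we used $\sum_{j>r}j^{-3/2}\le2r^{-1/2}$. The spectrum thus lies in a deterministic interval whose endpoints have ratio at most $\kappa_\epsilon$. \qed

\subsection{Proof of Corollary \ref{cor:size}}

By Lemma~\ref{lem:ode}, $\kappa_*$ is continuous and strictly increasing, and tends to one as $\alpha\to0$. Theorems~\ref{thm:main} and~\ref{thm:small} together give $\kappa_*(\alpha)\ge1/(1-\alpha)$. So $\kappa_*(\alpha)=\kappa_\epsilon$ has exactly one solution.

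For $k=d/\alpha+\xi d^{1/3}+O(1)$ with $\xi$ fixed, the derivative formula in Lemma~\ref{lem:ode} gives
\[
k^{2/3}\log\frac{\kappa_\epsilon}{\kappa_*(d/k)}\to\frac{\alpha^{4/3}\xi}{(1-\alpha)N}.
\]
The result follows from Theorem~\ref{thm:main}, because $\psi^*_{n,k,d}$ is non-decreasing in $k$ and $\Psi_\alpha$ is strictly increasing. \qed

\end{document}
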